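# Optimal One-Sided Learning at Every Margin, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with one-sided feedback sees the label of an example only if it accepts the example. For generalized linear models in dimension $d$, Jiang, Jiang and Pacchiano bounded the loss on $n$ adaptively chosen examples by $\widetilde O(d\sqrt n)$, with further factors when the examples arrive in batches. We determine how the optimal loss depends on the number $\nu(\Delta)$ of examples whose mean response is within $\Delta$ of the cutoff. Up to logarithmic factors and additive terms that do not grow with $n$, it is

$$\sup_{\Delta}\ \min\Big\{\Delta\,\nu(\Delta),\ \big(d^2\nu(\Delta)/\Delta\big)^{1/3},\ d^2/\Delta\Big\}.$$

One polynomial-time algorithm attains this rate for linear and smooth links without knowing $\nu$, and we prove a matching lower bound for the linear link. Under every Tsybakov margin condition, the rate improves polynomially on the known bounds for optimism and for inverse-gap weighting. We also find the optimal trade-off between wrong acceptances and wrong rejections.

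## 1 INTRODUCTION

A lender finds out whether an applicant repays only by granting the loan. A wrong acceptance therefore produces data that can correct the model, while a wrong rejection produces none. Jiang, Jiang and Pacchiano [12] studied this problem for generalized linear models, charging each mistake the distance between the mean response and the cutoff. Their main result (Theorem 2 of [12]) is that an optimistic learner loses $\widetilde O(dN\sqrt{T\min(N,d)})$ on $T$ batches of $N$ examples, even if the examples depend on past outcomes.

Two sharper bounds follow from the bandit literature. Take $N=1$ and write $n=NT$. Inverse-gap weighting loses $\widetilde O(\sqrt{dn})$, which is optimal in the worst case but does not improve when few applicants are borderline. The bound for optimism does improve, but it pays for a confidence interval $\sqrt d$ standard errors wide. We show that the better of these two bounds is still suboptimal, and we find the correct rate.

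- In Section 3, we define the margin profile of a sequence and the rate associated with it.
- In Section 4, we show that no learner can beat this rate.
- In Section 5, we attain it in polynomial time, for all profiles at once and with batches. The main tool is a constrained least-squares estimator whose prediction errors rarely exceed a few standard errors, even on adaptive data.
- In Section 6, we derive explicit rates. We also show that tolerating $k$ times more loss from acceptances reduces the loss from rejections by a factor $k^3$, and that this exponent is optimal.

The table compares the bounds for the linear link and $N=1$. Logarithms are omitted, and $n$ is large in the two middle rows. Every entry in the last column has a matching lower bound.

| Margins | Theorem 2 of [12] | Best of [1] and [6] | This paper |
|---|---|---|---|
| arbitrary | $d\sqrt n$ | $\sqrt{dn}$ | $\sqrt{dn}$ |
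| Tsybakov, $0<\alpha\le1$ | $d\sqrt n$ | $(d^{2+2\alpha}n)^{1/(2+\alpha)}$ | $(d^{1+\alpha}n)^{1/(2+\alpha)}$ |
| Tsybakov, $\alpha\ge1$ | $d\sqrt n$ | $(d^{2+2\alpha}n)^{1/(2+\alpha)}$ | $(d^{2\alpha}n)^{1/(2+\alpha)}$ |
| all at least $\Delta\in[\sqrt{d/n},\frac1{100}]$ | $d\sqrt n$ | $\min\{\sqrt{dn},\,d^2/\Delta\}$ | $\min\{(d^2n/\Delta)^{1/3},\,d^2/\Delta\}$ |

## 2 RELATED WORK

Helmbold, Littlestone and Long [11] introduced one-sided feedback as apple tasting and explored by accepting some predicted negatives at random. The algorithm of [12] is instead deterministic and builds on GLM-UCB [5]. Grant and Leslie [8] bound the Bayesian regret of Thompson sampling for the logistic link.

The problem is a contextual bandit with two actions. Inverse-gap weighting [2, 6] gives $\widetilde O(\sqrt{dn})$ for adaptive contexts, and Han et al. [9] obtain $\widetilde O(\sqrt{dn}+dN)$ for batched linear bandits. The analysis of optimism [1] bounds the sum of squared losses by $\widetilde O(d^2)$, which yields our rate without its middle term. Dekel, Gentile and Sridharan [3] use counts of small-margin rounds in selective sampling. Foster et al. [7] combine worst-case and gap-dependent guarantees for i.i.d. contexts. The recent paper [15] uses a quadratic bonus with a linear cap, as our first two decision rules do. Its gap-dependent bound is optimal when the number of actions is unrestricted.

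The closest work in technique is that of Jin [13], who proves that the minimax regret with $K\le d$ adaptive actions is $\widetilde\Theta(K^{1/4}\sqrt{dn})$. Jin shows that $\widetilde O(d/k^2)$ corrections remove all prediction errors larger than $k$ standard errors, and enumerates the exponentially many correction sequences. Our Lemma 5 has the same scaling, but for a single estimator computed by quadratic programming. Our lower bound uses Jin's device of hiding a good action, correlated with the posterior error, among Gaussian decoys. We present the decoys one after another and keep every margin away from zero. The bounds of [13] concern the worst case and do not depend on margins.

Our estimator also uses three standard tools: the online Newton step [10, 14], predictable decorrelating weights in the spirit of Deshpande et al. [4], and the dyadic decomposition from the Rademacher–Menshov inequality.

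## 3 PROBLEM SETUP

The examples $i=1,\dots,n$ arrive in consecutive batches $I_1,\dots,I_T$ of size $N$, and $t(i)$ denotes the batch containing $i$. The learner sees the features $x_i\in\mathbb R^d$ of a batch, chooses actions $a_i\in\{0,1\}$, and then observes $y_i$ wherever $a_i=1$. The features may depend on the true parameter and on all earlier batches, including their labels. The model is that of [12].

**Assumption 1 (GLM).** We have $y_i=\mu(x_i^\top\beta^*)+\epsilon_i$ for a known, continuously differentiable link with $0<\mu'\le L$.

**Assumption 2 (Norm bounds).** We have $\|x_i\|\le B$ and $\|\beta^*\|\le M$. We write $\eta>0$ for the minimum of $\mu'$ on $[-BM,BM]$.

**Assumption 3 (Noise).** Given the past and the features and actions of the current batch, the noise variables of the batch are independent and centered, with $\mathbb E e^{\tau\epsilon_i}\le e^{\phi^2\tau^2}$ for all $\tau$.

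**Definition 1 (One-sided loss).** For a cutoff $c$, let $g_i=\mu(x_i^\top\beta^*)-c$. The losses from wrong acceptances and wrong rejections are
$$R^+=\sum_i a_i(-g_i)_+,\qquad R^-=\sum_i(1-a_i)(g_i)_+ .$$
The one-sided loss of [12] is $R_T=R^++R^-$.

*Remark (Units).* Throughout we assume
$$L=1,\qquad |g_i|\le1,\qquad \phi\le\eta,\qquad BM\le\eta\sqrt d. \tag{1}$$
This loses no generality. Divide $y$, $\mu$ and $c$ by $\frac L\eta(LBM+|\mu(0)-c|+\phi)$, then rescale $x$ and the argument of $\mu$ so that $L=1$. The divisor corresponds to the prefactor $\frac L\eta C_{T,\delta}$ in Theorem 2 of [12].

**Definition 2 (Margin profile and rate).** Let $\nu(\Delta)=\#\{i:|g_i|\le\Delta\}$. For a weight $\omega\ge1$ on wrong rejections, put
$$\psi_\omega(\Delta,m)=\min\Big\{\Delta m,\ \Big(\frac{\omega d^2m}{\Delta}\Big)^{1/3},\ \frac{d^2}{\Delta}\Big\},\qquad \Lambda_\omega=\sup_{0<\Delta\le1}\psi_\omega(\Delta,\nu(\Delta)).$$

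The loss $R_T$ corresponds to $\omega=1$. Applying $\min(a,b)\le a^{1/4}b^{3/4}$ to the first two terms gives
$$\Lambda_\omega\le\omega^{1/4}\sqrt{dn}. \tag{2}$$

## 4 NO LEARNER CAN BEAT THE RATE

The hard instance splits the coordinates into blocks of dimension $q$. Within a block, the adversary shows up to $q^2$ runs of identical applicants. Most runs point in a direction drawn from the current posterior and are slightly unqualified. One run may point along the true posterior error and be slightly qualified. The two kinds have the same distribution on arrival, so the learner must either pay to test most runs or risk missing the good one.

**Theorem 1 (Lower bound).** *There are universal constants $c_0>0$ and $d_0$ with the following property. Let $\mu(z)=z$, $c=0$, and let the noise be standard Gaussian. Fix $d\ge d_0$, $n=NT\ge2$, $\omega\ge1$, $0<\Delta\le1/100$ and an integer $1\le m\le n$. For every randomized learner there are a parameter with $\|\beta^*\|^2\le1+d\Delta^2$ and an adversary with $\|x_i\|\le1$ such that*
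$$\mathbb E[R^++\omega R^-]\ge c_0\,\psi_\omega(\Delta,m).$$
*Almost surely, every example has $\Delta\le|g_i|\le1$, and all but at most $m$ have $|g_i|=1$.*

The proof is in Appendix A. The instance satisfies (1). It also satisfies $\nu\le\bar\nu$ for every nondecreasing envelope with $\bar\nu(\Delta)\ge m$ and $\bar\nu(1)=n$. Thus the rate of Definition 2 is a lower bound for every envelope, apart from the scales $\Delta>1/100$, which contribute at most $100d^2$.

*Remark (Batches).* Under (1), an expected loss of $N\min(d,T)/2$ is also unavoidable. Draw $\beta^*$ uniformly from $\{\pm1\}^d$ and fill batch $t\le\min(d,T)$ with copies of the $t$-th basis vector. Each of these decisions loses $1$ with probability $1/2$.

## 5 ADAPTIVE ALGORITHM

Fix $\delta\in(0,1)$ and set
$$\iota=\log(21dn^2/\delta),\qquad D=40d\iota^2 .$$
Choose $\varrho\in(0,\infty]$ such that
$$|\mu'(z')/\mu'(z)-1|\le D^{-1/2}\quad\text{whenever } z,z'\in[-BM,BM] \text{ and } |z-z'|\le\varrho .$$
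Such a value exists by uniform continuity. For a linear link we take $\varrho=\infty$. If $\log\mu'$ is $H$-Lipschitz, as it is for the logistic link, we can take $\varrho=1/(2H\sqrt D)$.

Let $S_t$ be the set of accepted examples in batch $t$, and define
$$A_1=\frac{8B^2}{\eta}I,\qquad A_{t+1}=A_t+\sum_{i\in S_t}x_ix_i^\top,\qquad u_i=x_i^\top A_{t(i)}^{-1}x_i .$$
Call $i$ *fine* if $\sqrt{Du_i}\le\varrho$, and *coarse* otherwise. Let $S_t'$ be the set of fine examples in $S_t$. The estimator is built in three steps.

**Pilot.** Start from $\tilde\beta=0$ and $\tilde A=A_1$. Once their labels arrive, process the accepted examples in order:
$$\tilde z_i=x_i^\top\tilde\beta,\qquad \tilde A\leftarrow\tilde A+x_ix_i^\top,\qquad \tilde\beta\leftarrow\Pi_{\tilde A}\Big(\tilde\beta+\tfrac2\eta\tilde A^{-1}x_i\big(y_i-\mu(\tilde z_i)\big)\Big). \tag{3}$$
Here $\Pi_{\tilde A}$ is the projection onto $\{\|\beta\|\le M\}$ in the norm $\|\cdot\|_{\tilde A}$. Record the linearized label $\tilde y_i=\tilde z_i+(y_i-\mu(\tilde z_i))/\mu'(\tilde z_i)$.

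**Tests.** The adversary can correlate $x_j$ with past noise, but not with future noise. We therefore test the direction $x_j$ on the labels that follow its arrival. Let $\mathcal L$ be the set of powers of two in $[1,d]$, and let $G_s=\sum_{i\in S'_s}x_ix_i^\top$. For each $\lambda\in\mathcal L$ and each fine accepted $j$, set $r_{j,t(j)}=x_j$. For $s\ge t(j)$ and $i\in S_s'$, define
$$r_{j,s+1}=A_s(A_s+\lambda G_s)^{-1}r_{j,s},\qquad \gamma_{ji}=\lambda x_i^\top(A_s+\lambda G_s)^{-1}r_{j,s}. \tag{4}$$
The dependence on $\lambda$ is suppressed. Since $r_{j,s}-r_{j,s+1}=\sum_{i\in S'_s}\gamma_{ji}x_i$, the vector $r_{j,s}$ is the part of $x_j$ not yet tested. Let $\mathcal C_t$ be the set of $\beta\in\mathbb R^d$ satisfying
$$\Big|\sum_{i\in S'_{t(j)}\cup\dots\cup S'_s}\gamma_{ji}(\tilde y_i-x_i^\top\beta)\Big|\le2\sqrt{\iota\lambda u_j} \tag{5}$$
for all such $\lambda$ and $j$ and all $s$ with $t(j)\le s<t$. These polyhedra decrease with $t$.

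**Fit.** Set
$$\beta_t=\operatorname*{argmin}_{\beta\in\mathcal C_t}\Psi_t(\beta),\qquad \Psi_t(\beta)=\|\beta\|_{A_1}^2+\sum_{s<t}\sum_{i\in S_s}(x_i^\top\beta-\tilde z_i)^2, \tag{6}$$
with $\beta_t=0$ if $\mathcal C_t$ is empty.

> **Algorithm 1: Tested least squares with random audits**
>
> **Inputs:** the model constants, $n$, $\delta$, $\varrho$ and $\omega\ge1$.
>
> Set the budget $F=1$ and the spending to $0$. For $t=1,\dots,T$:
>
> - Compute $\beta_t$ by (6). For each $i\in I_t$, compute the predicted deficit $b_i=\min\{1,\ c-\mu(x_i^\top\beta_t)\}$ and apply the first rule that fits.
>   1. If $b_i>\sqrt{Du_i}$, reject.
>   2. If $b_i\le Fu_i/D$, accept.
>   3. Otherwise accept independently with probability $p_i$, and call such an acceptance an *audit*. Use $p_i=\min\{1,\omega D^2/(Fb_i)^2\}$ if $i$ is fine, and $p_i=\min\{1,\omega D/(Fb_i)\}$ if $i$ is coarse.
> - Observe the labels and update (3)–(5).
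> - Add the deficits of the audited examples to the spending. If it exceeds $F$, double $F$ and reset the spending to $0$.

Problem (6) is a convex quadratic program with $d$ variables and $O(nT\log(2d))$ linear constraints. The other steps are matrix operations and projections onto a ball, so the algorithm runs in polynomial time. As in [12], we treat convex subproblems as solved exactly.

To see where the rate comes from, ignore logarithms and take a linear link with $N=\omega=1$. The tests guarantee
$$\sum_{i\text{ accepted}}\Big(|x_i^\top(\beta_{t(i)}-\beta^*)|-k\sqrt{u_i}\Big)_+^2\lesssim\frac d{k^2}$$
outside $d/k^2$ rounds, for every $1\le k\le\sqrt d$. The usual regression bound has $d$ on the right. An example with deficit $\Delta$ reaches Rule 3 only if $\Delta\ge k\sqrt{u_i}$, where $k^2=F\Delta/d$. Auditing these examples at rate $p$ limits the loss from rejections to $d/(k^2p\Delta)$. This equals $F$ for $p=(d/(F\Delta))^2$. The audits cost $p\Delta\nu(\Delta)$, which is at most $F$ once $F^3\ge d^2\nu(\Delta)/\Delta$.

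The cost of linearizing the link is measured by
$$\Gamma_\omega=\min\Big\{\frac{d^2}{\varrho},\ \sup_{0<\Delta\le1}\min\Big\{\Delta\nu(\Delta),\sqrt{\omega d\,\nu(\Delta)},\frac{d^2}\Delta\Big\}\Big\}.$$
It is zero for a linear link, and $\widetilde O(Hd^{5/2})$ when $\log\mu'$ is $H$-Lipschitz.

**Theorem 2 (Guarantee for Algorithm 1).** *Under Assumptions 1–3, in the units (1), with probability at least $1-\delta$,*
$$R^+\le\widetilde O\big(\Lambda_\omega+\Gamma_\omega+dN\big),\qquad R^-\le\widetilde O\Big(\frac{\Lambda_\omega+\Gamma_\omega}{\omega}+dN\Big).$$
*The rates are evaluated at the realized margin profile, and $\widetilde O$ hides a universal constant times a fixed power of $\iota$.*

The proof is in Appendix B. With $\omega=1$, the theorem and (2) give $R_T=\widetilde O(\sqrt{dNT}+dN)$ for every link and every profile. This already implies the bound of [12], and it needs no initial full-rank sample.

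## 6 MARGIN CONDITIONS AND UNEQUAL COSTS

**Corollary 1.** *Up to an additive $\widetilde O(\Gamma_\omega+dN)$, Algorithm 1 has the following guarantees with probability at least $1-\delta$.*

*(a) If $\nu(\Delta)\le n\Delta^\alpha$ for all $\Delta$, and $\omega=1$, then*
$$R_T=\widetilde O\big((d^{\max(1+\alpha,\,2\alpha)}n)^{1/(2+\alpha)}\big).$$

*(b) If $|g_i|\ge\Delta_0$ for all $i$, and $\omega=1$, then*
$$R_T=\widetilde O\big(\min\{(d^2n/\Delta_0)^{1/3},\ d^2/\Delta_0\}\big).$$

*(c) For arbitrary margins and $\omega=k^4$ with $1\le k\le\sqrt d$,*
$$R^+=\widetilde O(k\sqrt{dn}),\qquad R^-=\widetilde O(\sqrt{dn}/k^3).$$

*For the linear link and $d\ge d_0$, these rates are optimal up to logarithms: (a) for large $n$, (b) for $\sqrt{d/n}\le\Delta_0\le1/100$, and (c) for $n\ge10^4k^2d$. In (c), optimality means that every learner has $\mathbb E[R^++k^4R^-]\ge c_0k\sqrt{dn}$ on some instance.*

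*Proof.* For (a), put $z=n\Delta^{2+\alpha}$. Then
$$\psi_1(\Delta,n\Delta^\alpha)=(n/z)^{1/(2+\alpha)}\min\{z,(d^2z)^{1/3},d^2\}.$$
The maximum is at $z=d$ if $\alpha\le1$, and at $z=d^4$ if $\alpha\ge1$. Apply Theorem 2 for the upper bound. For the lower bound, apply Theorem 1 at this $\Delta$ with $m=\lfloor n\Delta^\alpha\rfloor$.

For (b), only the scales $\Delta\ge\Delta_0$ contribute to $\Lambda_1$. For the lower bound take $\Delta=\Delta_0$ and $m=n$.

For (c), use (2). For the lower bound take $\Delta=k\sqrt{d/n}$ and $m=n$. ∎

The endpoint $k=\sqrt d$ explains the rate in [12]. A learner whose expected loss from rejections is negligible must lose $\Omega(d\sqrt n)$ from acceptances.

## 7 DISCUSSION

The optimal one-sided loss is governed by the margin profile, and it can be attained efficiently without knowing the profile. The learner needs two things beyond optimism: it tests each past direction on later labels, and it audits predicted negatives at a rate proportional to the inverse square of their deficit.

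The results are theoretical, and we have not optimized the logarithmic factors. Our units retain the factor $L/\eta$ of [12]. The term $dN$ is shown to be necessary under (1), but not for smaller parameter norms. We do not know whether an efficient learner can avoid the term $\Gamma_\omega$ for nonlinear links.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[3] O. Dekel, C. Gentile and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *JMLR*, 13, 2012.

[4] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.

[5] S. Filippi, O. Cappé, A. Garivier and C. Szepesvári. Parametric bandits: the generalized linear case. *NeurIPS*, 2010.

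[6] D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[7] D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. arXiv:2010.03104, 2020.

[8] J. Grant and D. Leslie. Apple tasting revisited: Bayesian approaches to partially monitored online binary classification. arXiv:2109.14412, 2021.

[9] Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, 2020.

[10] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[11] D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 161, 2000.

[12] H. Jiang, Q. Jiang and A. Pacchiano. Learning the truth from only one side of the story. *AISTATS*, 2021. arXiv:2006.04858.

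[13] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[14] K.-S. Jun, A. Bhargava, R. Nowak and R. Willett. Scalable generalized linear bandits: online computation and hashing. *NeurIPS*, 2017.

[15] Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.

## A Proof for Section 4

We construct a random instance and average over it at the end. Replacing $m$ by $\min(m,\lfloor n/2\rfloor)\ge m/3$, we may assume $m\le n/2$.

**Layout.** Reserve a coordinate $0$ with $\beta_0^*=1$. A *filler* is the corresponding basis vector, which has $g=1$. Take $h$ disjoint blocks of $q$ further coordinates, and set all unused coordinates to zero. Each block owns $J\le q^2$ runs of $W$ identical examples, where $hJW\le m$.

If $W\le N$, pack $\lfloor N/W\rfloor$ runs into each batch. If $W>N$, give each run $\lceil W/N\rceil$ consecutive batches of its own. The runs fit because $hJW\le n/2$. All other positions hold fillers.

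**One block.** The blocks use independent randomness. Draw $w\sim\mathcal N(0,I_q)$ and set the block of $\beta^*$ to $16\Delta w/\sqrt q$. With probability $1/2$ all runs are *decoys*. Otherwise one uniformly chosen run is *planted* and the rest are decoys.

Before the batch in which a run starts, compute the Gaussian linear-regression posterior $\mathcal N(\hat w,\Sigma)$ of $w$ from the block's revealed labels, treating their features as fixed. Note that $\Sigma\preceq I$. For a decoy, draw a fresh $v\sim\mathcal N(0,\Sigma)$. For the planted run, set $v=w-\hat w$. The run's feature equals $v/(2\sqrt q)$ on the block, $-2\Delta-8\Delta v^\top\hat w/q$ in coordinate $0$, and zero elsewhere. Its mean response is
$$g=\Delta(8Z-2),\qquad Z=v^\top(w-\hat w)/q .$$

Call the run *valid* if $\|w\|^2\le2q$, $\|v\|^2\le2q$, and in addition $|Z|\le1/8$ for a decoy or $Z\ge3/8$ for a planted run. A valid decoy has $g\in[-3\Delta,-\Delta]$, and a valid planted run has $g\in[\Delta,14\Delta]$. In both cases $|v^\top\hat w|\le|v^\top w|+q|Z|\le4q$, so $\|x\|^2\le\frac12+(34\Delta)^2\le1$.

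The actual adversary replaces the first invalid run, and all later runs of that block, by fillers. If $\|w\|^2>2q$, it also sets the block of $\beta^*$ to zero. For $q\ge512$ we then have $\|\beta^*\|^2\le1+512h\Delta^2\le1+d\Delta^2$. The conditions on the instance in Theorem 1 therefore always hold.

**Lemma 1 (Loss in one block).** *There are universal constants $q_0\ge512$ and $c_1>0$ such that, for $q\ge q_0$, each block contributes at least $c_1\Delta\min\{JW,\ J/\Delta^2,\ \omega W\}$ to $\mathbb E[R^++\omega R^-]$.*

*Proof.* Regard the fillers and the other blocks as part of the learner, and include their random seeds in the history. Consider this block without replacement of invalid runs. Let $P_0$ be its law when all runs are decoys, and $P_j$ its law when run $j$ is planted. The actual process agrees with this one until an invalid run appears.

Under $P_0$, features depend on $w$ only through the history. Hence $\mathcal N(\hat w,\Sigma)$ is the true conditional law of $w$. We have $\mathbb P(\chi_q^2>2q)\le e^{-q/7}$. Given the history and a decoy with $\|v\|^2\le2q$, the variable $qZ$ is a centered Gaussian of variance at most $2q$. Therefore
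$$P_0(\text{some run is invalid})\le(q^2+1)e^{-q/7}+2q^2e^{-q/256}\le0.01 \tag{7}$$
for large $q_0$. If $\operatorname{tr}\Sigma\ge q/2$ and $v\sim\mathcal N(0,\Sigma)$, then $\operatorname{Var}\|v\|^2\le2q$. Chebyshev's inequality gives, again for large $q_0$,
$$\mathbb P\big(\|v\|^2\notin[3q/8,\,2q]\big)\le128/q+e^{-q/7}\le0.01. \tag{8}$$

Let $K_j$ be the number of accepted examples in run $j$, and let $\Sigma_j$ be the covariance used for that run. Set
$$\ell=\big\lceil\min\{W/2,\ 10^{-6}\Delta^{-2}\}\big\rceil,\qquad E_j=\{K_j<\ell,\ \operatorname{tr}\Sigma_j\ge q/2\}.$$

The history up to and including the features of the first batch of run $j$ has the same law under $P_0$ and $P_j$. Indeed, in both cases $v$ is conditionally $\mathcal N(0,\Sigma_j)$ and independent of the other decoys in that batch. By the layout, $E_j$ is determined by this history and by the first $\ell-1$ entries of a list of labels handed out, in order, to the accepted examples of run $j$.

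Compare each of $P_0$ and $P_j$ with the law in which these entries are independent standard Gaussians. When $|g|\le14\Delta$, Pinsker's inequality bounds the conditional total variation by $7\Delta\sqrt{\ell-1}\le0.007$. Under either law, $|g|>14\Delta$ has probability at most $0.01$. Thus
$$P_j(E_j)\ge P_0(E_j)-0.034. \tag{9}$$

Suppose first that $P_0(\sum_jK_j\ge J\ell/4)\ge1/2$. By (7), with $P_0$-probability at least $0.49$ the block contributes at least $\Delta J\ell/4$ to $R^+$.

Otherwise, with $P_0$-probability at least $0.49$, all runs are valid and $\sum_jK_j<J\ell/4$. On this event each label adds $64\Delta^2\|v\|^2/q^2\le128\Delta^2/q$ to $\operatorname{tr}\Sigma^{-1}$. Since $J\le q^2$ and $\ell\Delta^2\le10^{-4}+10^{-6}$,
$$\operatorname{tr}\Sigma_j^{-1}\le q+32q\ell\Delta^2\le2q,\qquad\text{so}\qquad \operatorname{tr}\Sigma_j\ge q^2/\operatorname{tr}\Sigma_j^{-1}\ge q/2 .$$
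On the same event, $E_j$ therefore holds for at least three quarters of the runs. By (9), the average of $P_j(E_j)$ over $j$ is at least $0.33$.

The joint law of $w$, the earlier history and the decoys shown up to the first batch of run $j$ is the same under $P_j$ as under $P_0$. By (7) and (8), requiring these decoys and run $j$ to be valid removes probability at most $0.02$ from $E_j$. So with average probability at least $0.31$, the block contributes at least $\Delta(W-\ell+1)\ge\Delta W/2$ to $R^-$.

The all-decoy case and the planted case each have prior probability $1/2$, and the lemma follows. ∎

*Proof of Theorem 1.* Let $d_0=q_0+1$. For an integer $q\in[q_0,d-1]$, choose
$$h=\min\{\lfloor(d-1)/q\rfloor,\ m\},\qquad J=\min\{q^2,\ \lfloor m/h\rfloor\},\qquad W=\lfloor m/(hJ)\rfloor .$$
Then $m/2\le hJW\le m$, $hJ\ge\frac12\min\{(d-1)q,m\}$, and $hW\ge m/(2q^2)$. Summing Lemma 1 over the blocks gives, up to a universal constant, the lower bound
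$$\min\{\Delta m,\ dq/\Delta,\ \omega\Delta m/q^2\}.$$
At $q_*=(\omega m\Delta^2/d)^{1/3}$, the last two terms both equal $(\omega d^2m/\Delta)^{1/3}$. There are three cases.

- If $q_0\le q_*\le d-1$, take $q=\lceil q_*\rceil$.
- If $q_*<q_0$, take $q=q_0$. The second term is larger than at $q_*$, and the third is at least $\Delta m/q_0^2$.
- If $q_*>d-1$, take $q=d-1$. The third term is larger than at $q_*$, and the second is at least $d^2/(2\Delta)$.

In each case the bound is $\Omega(\psi_\omega(\Delta,m))$. Finally, fix a realization of the adversary's randomness whose expected loss is at least the average. ∎

## B Proof for Algorithm 1

All constants in $O(\cdot)$ are universal. We use $\iota\ge3$ and $\iota\ge\log_2n+2$. The trace–determinant inequality gives
$$\log(\det A_{T+1}/\det A_1)\le d\log(1+n)\le d\iota .$$

Call batch $t$ *light* if $\sum_{i\in S_t}u_i\le1$, and *heavy* otherwise. We have $\det A_{t+1}/\det A_t\ge1+\sum_{i\in S_t}u_i$ and $\log(1+x)\ge\frac12\min(1,x)$. Hence
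$$\#\{\text{heavy batches}\}+\sum_{t\text{ light}}\sum_{i\in S_t}u_i\le2d\iota\le D. \tag{10}$$

Within each batch, we order events by revealing first the features, then the actions, and then the noise variables one at a time. We use two concentration facts.

**(C1)** For predictable $\alpha_i$, the process $\exp(\sum\alpha_i\epsilon_i/\eta-\sum\alpha_i^2)$ is a supermartingale, because $\phi\le\eta$. By Ville's inequality, with probability at least $1-e^{-\iota}$ all partial sums satisfy $\sum\alpha_i\epsilon_i/\eta\le\sum\alpha_i^2+\iota$. If $\sum\alpha_i^2\le\sigma^2$ for a value $\sigma$ known when the sum starts, rescaling shows that all partial sums have absolute value at most $2\sigma\sqrt\iota$, with probability at least $1-2e^{-\iota}$.

**(C2)** For adapted $Y_k\in[0,1]$ with conditional means $\bar Y_k$, each of the inequalities
$$\sum Y_k\le2\sum\bar Y_k+\iota,\qquad \sum\bar Y_k\le2\sum Y_k+2\iota$$
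holds with probability at least $1-e^{-\iota}$. These follow from $e^Y\le1+2Y$ and $e^{-Y}\le1-Y/2$.

We work on the event that all applications of these facts below succeed, and count the applications at the end.

### B.1 The estimator

**Lemma 2 (Pilot).** *Let $\zeta_i=\tilde z_i-x_i^\top\beta^*$ for accepted $i$. Then $|\zeta_i|\le\sqrt{Du_i}$, and*
$$\Psi_{T+1}(\beta^*)=\|\beta^*\|_{A_1}^2+\sum_i\zeta_i^2\le D .$$

*Proof.* Let $V$ and $V'$ be the values of $\|\tilde\beta-\beta^*\|^2_{\tilde A}$ before and after processing $i$. Initially $V\le8d$ by (1). Put $e_i=\mu(\tilde z_i)-\mu(x_i^\top\beta^*)$, so that $e_i\zeta_i\ge\max(\eta\zeta_i^2,e_i^2)$. Let $\tilde u_i=x_i^\top\tilde A^{-1}x_i$, computed after the matrix update. Then $\tilde u_i\le\eta/8$, and $\sum_i\tilde u_i\le d\iota$ by the determinant bound.

Projection does not increase the distance to $\beta^*$, so
$$V'\le V+\zeta_i^2+\frac4\eta\zeta_i(\epsilon_i-e_i)+\frac{8\tilde u_i}{\eta^2}(\epsilon_i^2+e_i^2)\le V-2\zeta_i^2+4\zeta_i\frac{\epsilon_i}\eta+8\tilde u_i\frac{\epsilon_i^2}{\eta^2}.$$
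By (C1), we have $\epsilon_i^2/\eta^2\le4\iota$ for all $i$, and $4\sum\zeta_i\epsilon_i/\eta\le\sum\zeta_i^2+16\iota$ for all partial sums. Therefore, at all times,
$$V+\sum\zeta_i^2\le8d+16\iota+32d\iota^2\le D-8d .$$
This gives the second claim. The first follows from Cauchy–Schwarz and $\tilde A\succeq A_{t(i)}$. ∎

**Lemma 3 (Weights and residuals).** *For each $\lambda\in\mathcal L$, each fine accepted $j$ and each $s$,*
$$\sum_i\gamma_{ji}^2\le\frac{\lambda u_j}2,\qquad\quad Q_s:=\sum_{j:\,t(j)<s}r_{j,s}r_{j,s}^\top\preceq\frac{A_s}{\lambda}.$$

*Proof.* Put $v=(A_s+\lambda G_s)^{-1}r_{j,s}$, so that $r_{j,s+1}=A_sv$. Expanding $r_{j,s}=(A_s+\lambda G_s)v$ gives
$$\|r_{j,s}\|_{A_s^{-1}}^2\ge v^\top A_sv+2\lambda v^\top G_sv\ge\|r_{j,s+1}\|^2_{A_{s+1}^{-1}}+\frac2\lambda\sum_{i\in S_s'}\gamma_{ji}^2 .$$
Summing over $s\ge t(j)$ proves the first claim.

For the second, $Q_1=0$. If $Q_s\preceq A_s/\lambda$, then $Q_s+G_s\preceq(A_s+\lambda G_s)/\lambda$. Hence
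$$Q_{s+1}=A_s(A_s+\lambda G_s)^{-1}(Q_s+G_s)(A_s+\lambda G_s)^{-1}A_s\preceq\frac1\lambda A_s(A_s+\lambda G_s)^{-1}A_s\preceq\frac{A_{s+1}}\lambda .\qquad∎$$

**Lemma 4 (Feasibility and stability).** *We have $\beta^*\in\mathcal C_t$ for all $t\le T+1$. Writing $w_t=\beta_t-\beta^*$:*

*(a) $\|w_t\|_{A_t}^2\le D$ for all $t$.*

*(b) $\sum\|\beta_{s'}-\beta_s\|_{A_s}^2\le D$ over any family of disjoint intervals $[s,s')\subseteq[1,T+1)$.*

*(c) $\sum_{t\text{ light}}\sum_{i\in S_t}(x_i^\top w_t)^2\le6D$.*

*Proof.* For fine accepted $i$, Lemma 2 gives $|\zeta_i|\le\varrho$. By the mean value theorem,
$$\tilde y_i-x_i^\top\beta^*=\frac{\epsilon_i}{\mu'(\tilde z_i)}+\chi_i,\qquad|\chi_i|\le\frac{|\zeta_i|}{\sqrt D}.$$
Thus $\sum\chi_i^2\le1$. The coefficients $\gamma_{ji}\eta/\mu'(\tilde z_i)$ are predictable and have absolute value at most $|\gamma_{ji}|$. By (C1), Lemma 3 and Cauchy–Schwarz, the left side of (5) at $\beta^*$ is at most
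$$\sqrt{2\iota\lambda u_j}+\sqrt{\lambda u_j/2}\le2\sqrt{\iota\lambda u_j}.$$
So $\beta^*$ is feasible.

The Hessian of $\Psi_t$ is $2A_t$. First-order optimality gives
$$\Psi_t(\beta)\ge\Psi_t(\beta_t)+\|\beta-\beta_t\|_{A_t}^2\qquad\text{for all }\beta\in\mathcal C_t .$$
Taking $\beta=\beta^*$ and using Lemma 2 proves (a), and shows that $0\le\Psi_t(\beta_t)\le D$.

For $s<s'$ we have $\beta_{s'}\in\mathcal C_s$. Hence
$$\Psi_{s'}(\beta_{s'})-\Psi_s(\beta_s)\ge\|\beta_{s'}-\beta_s\|_{A_s}^2+\sum_{s\le t<s'}\sum_{i\in S_t}(x_i^\top\beta_{s'}-\tilde z_i)^2. \tag{11}$$
In particular $\Psi_t(\beta_t)$ is nondecreasing, and summing (11) proves (b).

For (c), write
$$x_i^\top w_t=x_i^\top(\beta_t-\beta_{t+1})+(x_i^\top\beta_{t+1}-\tilde z_i)+\zeta_i .$$
In a light batch, the squares of the first terms sum to at most $\|\beta_{t+1}-\beta_t\|^2_{A_t}$. By (11), the squares of the first two terms sum to at most $D$ over all light batches. Since also $\sum\zeta_i^2\le D$, the total is at most $3(D+D)$. ∎

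**Lemma 5 (Large errors are rare).** *For each $\lambda\in\mathcal L$ there is a set $\mathcal J_\lambda$ of at most $D/\lambda$ batches such that*
$$\sum_{t\notin\mathcal J_\lambda}\sum_{j\in S_t'}\Big(|x_j^\top w_t|-9\iota^{3/2}\sqrt{\lambda u_j}\Big)_+^2\le\frac{\iota^2D}{\lambda}.$$

*Proof.* Let $\mathcal J_\lambda=\{t:\|\beta_{t+1}-\beta_t\|_{A_t}^2>\lambda\}$. Lemma 4(b) bounds its size.

Fix $j\in S'_t$ and $t\le s<s'\le T+1$. Both $\beta_{s'}$ and $\beta^*$ lie in $\mathcal C_{s'}$. Subtracting their constraints (5) shows that $|(x_j-r_{j,s})^\top w_{s'}|$ and $|(x_j-r_{j,s'})^\top w_{s'}|$ are each at most $4\sqrt{\iota\lambda u_j}$. The identity
$$r_{j,s}^\top w_s=r_{j,s}^\top(\beta_s-\beta_{s'})+(r_{j,s}-r_{j,s'})^\top w_{s'}+r_{j,s'}^\top w_{s'}$$
then gives
$$|r_{j,s}^\top w_s|\le|r_{j,s}^\top(\beta_s-\beta_{s'})|+8\sqrt{\iota\lambda u_j}+|r_{j,s'}^\top w_{s'}|. \tag{12}$$

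Consider the intervals $[T+1-(a+1)2^l,\ T+1-a2^l)$ contained in $[1,T+1)$, for integers $a,l\ge0$. They form $K=\lfloor\log_2T\rfloor+1$ levels, each consisting of disjoint intervals, and $K+1\le\iota$. The binary expansion of $T-t$ partitions $[t+1,T+1)$ into a family $\mathcal P_t$ of at most $K$ of these intervals.

Apply (12) to $[t,t+1)$ and then to the intervals of $\mathcal P_t$ from left to right. If $t\notin\mathcal J_\lambda$, then $|x_j^\top(\beta_t-\beta_{t+1})|\le\sqrt{\lambda u_j}$. We obtain
$$\Big(|x_j^\top w_t|-9\iota^{3/2}\sqrt{\lambda u_j}\Big)_+\le\sum_{[s,s')\in\mathcal P_t}|r_{j,s}^\top(\beta_s-\beta_{s'})|+|r_{j,T+1}^\top w_{T+1}| .$$

Square, apply Cauchy–Schwarz, and sum over $j$. An interval $[s,s')$ is used only by examples with $t(j)<s$, so the total is at most
$$(K+1)\Big(\sum_{[s,s')}\|\beta_s-\beta_{s'}\|^2_{Q_s}+\|w_{T+1}\|^2_{Q_{T+1}}\Big).$$
By Lemmas 3 and 4, each of the $K$ levels contributes at most $D/\lambda$ inside the parentheses, and so does the last term. ∎

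### B.2 The decisions

Put $\hat g_i=-b_i$. Since $g_i\ge-1$ and $\mu$ is $1$-Lipschitz,
$$|\hat g_i-g_i|\le|x_i^\top w_{t(i)}|\le\sqrt{Du_i}. \tag{13}$$
So Rule 1 never incurs loss. An example that reaches Rule 3 has $Fu_i/D<b_i\le\sqrt{Du_i}$, and therefore
$$u_i<Db_i/F,\qquad 0<b_i<D^2/F. \tag{14}$$

A *phase* is a period during which $F$ is constant, and $F_*$ is the last budget used. Spending never exceeds $n$, so $F_*\le2n$ and there are at most $\iota$ phases. A *scale* is a number $\Delta\in\{1,\frac12,\frac14,\dots\}$. At most $\iota$ scales are $1/n$ or larger.

Let $\bar\Lambda$ and $\bar\Gamma$ be $\Lambda_\omega$ and $\Gamma_\omega$ with $d$ replaced by $D$. Then $\bar\Lambda\ge1$ and $\bar\Lambda+\bar\Gamma=O(\iota^4)(\Lambda_\omega+\Gamma_\omega)$.

**Lemma 6 (Mispredicted examples).** *Let $\mathcal M$ be the set of accepted examples in light batches with $|g_i|\le2|g_i-\hat g_i|$. Then $\sum_{i\in\mathcal M}|g_i|=O(\iota\bar\Lambda)$.*

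*Proof.* By (13) and Lemma 4(c), $\sum_{\mathcal M}g_i^2\le24D$. The examples with $|g_i|\in(\Delta/2,\Delta]$ thus contribute at most $48\min\{\Delta\nu(\Delta),D/\Delta\}$. This is at most $48\bar\Lambda$, because $D/\Delta\le D^2/\Delta$ and
$$\min\{\Delta\nu,\ D/\Delta\}\le(\Delta\nu)^{1/3}(D/\Delta)^{2/3}=(D^2\nu/\Delta)^{1/3}.$$
The scales below $1/n$ contribute at most $1$ in total. ∎

**Lemma 7 (Budget).** *We have $F_*=O(\iota(\bar\Lambda+\bar\Gamma)+DN)$.*

*Proof.* It suffices to show that a phase with $F\ge4(\bar\Lambda+\bar\Gamma)$ spends $O(\iota(\bar\Lambda+\bar\Gamma)+DN)$.

Heavy batches contribute at most $DN$ by (10). An audited example in a light batch with $|g_i|>2b_i$ belongs to $\mathcal M$. Such examples contribute $O(\iota\bar\Lambda)$ by Lemma 6.

It remains to consider the examples of Rule 3 with $|g_i|\le2b_i$. Apply (C2) separately to the fine ones and the coarse ones. The spending on each kind is at most $2\sum p_ib_i+\iota$. The scales below $1/n$ contribute at most $1$ to $\sum p_ib_i$.

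Fix any other scale $\Delta$, and put $\Delta'=\min(2\Delta,1)$ and $m=\nu(\Delta')$. At most $m$ of the examples under consideration have $b_i\in(\Delta/2,\Delta]$. By the definition of $\bar\Lambda$, one of three cases holds. In each, the fine examples at this scale contribute at most $\bar\Lambda$ to $\sum p_ib_i$.

- If $\Delta'm\le\bar\Lambda$, use $p_ib_i\le\Delta$.
- If $\omega D^2m/\Delta'\le\bar\Lambda^3$, the contribution is at most $2\omega D^2m/(F^2\Delta)\le4\bar\Lambda^3/F^2\le\bar\Lambda$.
- If $D^2/\Delta'\le\bar\Lambda$, then $D^2/F\le\Delta/2$. By (14), there are no such examples.

For coarse examples, suppose first that $\bar\Gamma$ equals the supremum in its definition. The same three cases apply with $\bar\Gamma$ in place of $\bar\Lambda$. The middle case becomes $\omega Dm\le\bar\Gamma^2$, and its contribution is at most $\omega Dm/F\le\bar\Gamma$.

Otherwise $\bar\Gamma=D^2/\varrho$. Every coarse audited example has $b_i\le\sqrt{Du_i}\le Du_i/\varrho$. By (10), the spending on these examples in light batches is at most $D^2/\varrho=\bar\Gamma$. ∎

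**Lemma 8 (Wrong rejections).** *We have $R^-=O(\iota^6F_*/\omega+\iota^7DN)$.*

*Proof.* Only examples of Rule 3 with $p_i<1$ can contribute. They have $b_i>D/F>1/n$. Group them by the budget $F$, by the scale $\Delta$ with $b_i\in(\Delta/2,\Delta]$, and by whether they are fine or coarse. By (14), a nonempty group satisfies
$$D<F\Delta<2D^2 . \tag{15}$$
Within a group we have $p_i\ge p$, where $p=\omega D^2/(F\Delta)^2$ for a fine group and $p=\omega D/(F\Delta)$ for a coarse group.

Fix a group, and let all sums over $i$ range over it. Define
$$X_i=\Delta(g_i)_+,\qquad U_t=\sum_{i\in I_t}(g_i)_+\le N,\qquad Y_t=\min\Big\{1,\sum_{i\in I_t}a_iX_i\Big\}.$$
Membership in the group is determined before the audits of the batch are drawn. Since $Y_t\ge1-\prod_{i\in I_t}(1-a_iX_i)$ and the audits are independent,
$$\bar Y_t\ge1-e^{-p\Delta U_t}\ge\tfrac12\min\{1,\ p\Delta U_t\}.$$
Hence $U_t\le2(N+1/(p\Delta))\bar Y_t$. By (C2), the group loses at most
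$$\sum_tU_t\le4\Big(N+\frac1{p\Delta}\Big)\Big(\sum_tY_t+\iota\Big). \tag{16}$$

If $g_i>0$, then (13) gives $|x_i^\top w_{t(i)}|\ge g_i+\Delta/2$, so $X_i\le(x_i^\top w_{t(i)})^2$. Using $Y_t\le1$ in heavy batches and Lemma 4(c) in light ones, we get
$$\sum_tY_t\le7D. \tag{17}$$
For a coarse group, (16) is therefore $O(F/\omega+DN)$.

For a fine group, put $\lambda_0=F\Delta/(1296\iota^3D)$. By (15), $\lambda_0<d$. If $\lambda_0\ge1$, choose $\lambda\in\mathcal L\cap[\lambda_0/2,\lambda_0]$. By (14), every example in the group has $9\iota^{3/2}\sqrt{\lambda u_i}\le\Delta/4$. For $g_i>0$ it follows that
$$X_i\le(g_i+\Delta/4)^2\le\Big(|x_i^\top w_{t(i)}|-9\iota^{3/2}\sqrt{\lambda u_i}\Big)_+^2 .$$
Using $Y_t\le1$ on $\mathcal J_\lambda$ and Lemma 5 elsewhere,
$$\sum_tY_t\le\frac{(1+\iota^2)D}\lambda=O\Big(\frac{\iota^5D^2}{F\Delta}\Big).$$
If $\lambda_0<1$, the same final bound follows from (17), since $7D\le7D/\lambda_0$. Substituting in (16) and using (15), the group loses $O(\iota^5(F/\omega+DN))$.

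There are at most $2\iota$ groups per phase and at most $\iota$ phases, and the budgets sum to at most $2F_*$. ∎

*Proof of Theorem 2.* Wrong acceptances in heavy batches cost at most $DN$, and those in $\mathcal M$ cost $O(\iota\bar\Lambda)$. Every other wrong acceptance has $g_i<0$ and $|g_i-\hat g_i|<|g_i|/2$, hence $|g_i|\le2b_i$.

Among these, the ones from Rule 2 cost at most $(2F_*/D)\sum u_i\le2F_*$ by (10). The audits cost at most twice the total spending, and a phase with budget $F$ spends at most $F+N$. Thus
$$R^+=O(\iota\bar\Lambda+F_*+DN).$$
Lemmas 7 and 8 now give both bounds of the theorem.

It remains to count the failure probabilities, in multiples of $e^{-\iota}$. Lemma 2 uses $2n+1$, and Lemma 4 uses $2n|\mathcal L|\le2nd$. There are at most $2n$ possible budgets and at most $2n$ scales of size $1/n$ or more, so Lemmas 7 and 8 use at most $4n$ and $8n^2$. The total failure probability is at most $17dn^2e^{-\iota}\le\delta$. ∎
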